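# Rare Symmetric Outliers Act Like Missing Observations: Robust Regression and Variable Selection for Every Design

Claude

*Autonomous unpublished manuscript*

Least squares has an error bound for every design matrix, but it needs a finite error variance. Least absolute deviation (LAD) regression and the LAD-lasso need no error moments, but their theory restricts the design. We construct an estimator that needs neither. The errors are independent and symmetric, with unknown and possibly different laws. Each exceeds a given level $\sigma$ in magnitude with probability at most $(\pi/L)^C$, where $L$ is of order $\log(n/\pi)$ and $C$ is a large absolute constant. Let $s$ be the median standard error of least squares for a contrast when each observation is deleted with probability $\pi$. For every design with $s<\infty$, with probability $1-1/L$, our estimator is within $\sigma s/L$ of a linear unbiased estimator whose errors have been truncated at $\sigma$ and whose weights have norm at most $(1+1/L)s$. Conversely, up to a logarithmic factor, no procedure improves on the same benchmark at a smaller deletion rate. Consistent variable selection follows with no leverage, eigenvalue, or incoherence condition. The estimator is not computationally efficient.

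KEY WORDS: Arbitrary design; Gauss–Markov theorem; Heavy tails; LAD-lasso; Oracle property.

## 1. INTRODUCTION

Heavy-tailed responses often come with awkward designs. Panels with individual effects, networks of pairwise comparisons, and models with many interactions all contain observations of high leverage. When the errors have a finite variance, the Gauss–Markov theorem says how accurately each coefficient can be estimated in any such design. This article asks what replaces that statement when the errors have no moments.

Wang, Li, and Jiang (2007) showed that the LAD-lasso selects variables consistently without error moments. Their covariates are iid, of fixed dimension, and have a positive definite covariance matrix. They also observed that their penalty amounts to appending one pseudo-observation for each coefficient. In the augmented dataset a nonzero coefficient is an outlier, and it may sit at a point of extreme leverage. A theory of outliers that assumes nothing about the design would therefore cover robustness and sparsity together.

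The existing theory does make such assumptions. Asymptotic normality of M-estimators is known under small leverage or slow growth of the dimension (Huber 1973; Mammen 1989; He, Pan, Tan, and Zhou 2023). Lei, Bickel, and El Karoui (2018) allow $p$ to be proportional to $n$, under regularity conditions on the design and the errors. Gross errors can be corrected under restricted isometry (Candès and Tao 2005), or when the column space contains no nearly sparse vector (d'Orsi, Novikov, and Steurer 2021). Chen and d'Orsi (2022) show that recovery can be impossible without such a condition. Recent work on contaminated, heteroskedastic, and infinite-variance responses uses random covariates under distributional assumptions (Diakonikolas et al. 2026; Compton and Schramm 2026; Tajdini et al. 2026). None of these results says what can be done for a given contrast in a given design.

Our answer is a simple experiment: delete observations at random and record the least squares standard error. For independent symmetric errors, this standard error is attainable when the outlier probability is at most a fixed power of $\pi/L$, where $\pi$ is the deletion rate and $L$ is logarithmic. It is unavoidable, up to a logarithmic factor, when the outlier probability is $2\pi$. For symmetric errors with any polynomial tail, including Cauchy errors, the total cost is thus a power of $\log n$ and the deletion of a vanishing fraction of the data.

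The closest analog that we know is in coding theory. Hązła, Samorodnitsky, and Sberlo (2021) deduce error correction from erasure correction for binary linear codes. They decode a whole codeword, and the uncorrupted symbols are exact. Here only one contrast need be identifiable, every observation is noisy, and many outliers cannot be detected. The main difficulty is to show that the effects of the undetected outliers cancel, although all decisions about outliers are dependent.

Section 2 constructs the estimator and states its properties. Section 3 treats variable selection, Section 4 gives examples, and Section 5 discusses limitations. The proofs of the lemmas and theorems are in the Appendixes.

## 2. AVERAGING OVER DELETIONS

### 2.1 The Deletion Benchmark

Let $y=X\beta+\epsilon$, where $X$ is any fixed $n\times p$ matrix. The target is $\theta=c'\beta$ with $c\ne0$. We write $|\cdot|$ for Euclidean norm or cardinality. For $D\subset\{1,\dots,n\}$, put

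$$s(D)=\inf\{|w|:\ X'w=c,\ w_i=0\text{ for }i\in D\},$$

with $\inf\emptyset=\infty$. This is the least squares standard error, at unit error variance, after the rows in $D$ are deleted. Let $D_\pi$ contain each index independently with probability $\pi$, and define

$$s(\pi,\delta)=\inf\{t\ge0:\ P(s(D_\pi)>t)\le\delta\}.$$

*Assumption A.* The errors are independent, and each is symmetric about 0.

*Assumption B.* For a given $\sigma>0$, $P(|\epsilon_i|>\sigma)\le\eta$ for every $i$.

Fix $\pi\in(0,1/2]$ and an integer $L\ge L_0+\log(n/\pi)$, where $L_0$ is a sufficiently large absolute constant. Except in Theorem 3 and Example 4, we take

$$\eta=(\pi/L)^C,\qquad C=10^5.$$

No exponent has been optimized. The letter $K$ denotes absolute constants that do not depend on $L_0$. Put

$$\mu=L^{-35},\quad \zeta=L^{-30},\quad \kappa=\mu^4,\quad \rho=\pi\mu^{13},\quad \alpha=\rho^L.$$

Then $\eta\le\rho^{203}$, $\log(1/\rho)\le2L$, and $n\le e^L\le1/\alpha$.

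### 2.2 The Estimator

The estimator has one further tuning parameter, $s_0$. We use two choices, and in each we assume $s<\infty$:

- (T1) $s=s(\pi,1/2)$ and $s_0=0$.
- (T2) $s=s(\pi,\delta)$ and $s_0=2s/\mu$, where $e^{-L}\le\delta\le1/4$.

We first change the norm on weight vectors. Let $N=\{w:X'w\in\mathbb Rc\}$, and define $\chi$ on $N$ by $X'w=\chi(w)c$. Set

$$Q_0(w)=|w|^2+s_0^2\chi(w)^2,$$
$$Q_{k+1}(w)=Q_0(w)+\kappa^{-1}\,\mathbb E\min\{Q_k(z):z\in N,\ z_i=w_i\text{ for }i\in D_\rho\}.$$

The second term charges $w$ for the cost of repairing it after a random deletion. The recursion is in the spirit of the leverage reweighting of Cohen et al. (2015).

The quadratic forms $Q_k$ increase to a limit $Q$. Let $\mathcal H=\{w:Q(w)<\infty\}$, with Hilbert norm $\|w\|=Q(w)^{1/2}$. Define $a_i,v_0\in\mathcal H$ by $\langle a_i,w\rangle=w_i$ and $\langle v_0,w\rangle=\chi(w)$. Then

$$\sum_i y_ia_i=\theta v_0+\sum_i\epsilon_ia_i. \tag{1}$$

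Indices with $a_i=0$ are discarded. Let $U_I$ be the span of $\{a_i:i\in I\}$, and let $\Pi_I$ be the orthogonal projection onto $U_I$.

*Lemma 1* (Geometry). We have $v_0\neq0$, $\sum_i a_i\otimes a_i\preceq \mathrm{Id}$, and $\mathbb E\Pi_{D_\rho}\preceq\kappa\,\mathrm{Id}$. Put $R=1/\|v_0\|$, $v=Rv_0$, and $\delta_*=P(\|\Pi_{D_\rho}v\|>\mu)$. Under (T1), $R\le(1+\mu)s$ and $\delta_*\le\mu^2$. Under (T2), $R\le3s/\mu$ and $\delta_*\le\delta+\delta^2$.

Appendix A proves this lemma. We next group the observations whose outliers can mask each other.

Call nonempty sets $I$ and $J$ *adjacent*, written $I\sim J$, if $\|\Pi_I\Pi_J\|>\mu$. Intersecting sets are adjacent, and enlarging sets preserves adjacency. A family of pairwise nonadjacent sets is *separated*.

Given a set, start with its singletons and merge adjacent parts for as long as possible, as in Aizenman and Lebowitz (1988). By induction, every partition obtained refines every separated partition of the set. The final partition is therefore unique, and we call its parts the *blocks*. A set with one block is *connected*. Three facts follow directly.

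- The union of two adjacent connected sets is connected. In particular, blocks are connected.
- The blocks of a union of separated sets are the blocks of those sets.
- A connected set with more than $L/2$ elements includes a connected set with size in $(L/2,L]$.

A *cluster* is a connected set with at most $L$ elements, and $\mathcal C$ is the family of clusters. A *packing* is a family of disjoint clusters. Put $G_{IJ}=\Pi_I\Pi_J$ if $I\not\sim J$, and $G_{IJ}=0$ otherwise. For $\Gamma_1,\Gamma_2\subset\mathcal C$, let $G(\Gamma_1,\Gamma_2)$ be the operator from $\bigoplus_{J\in\Gamma_2}U_J$ to $\bigoplus_{I\in\Gamma_1}U_I$ with these entries.

*Lemma 2* (Clusters).

(a) $\sum_{I\in\mathcal C}\rho^{|I|}\Pi_I\preceq8\kappa\,\mathrm{Id}$.

(b) There is a family $\mathcal W_1$ of sets with more than $L/2$ elements, containing all such clusters, with $\sum_{W\in\mathcal W_1}\rho^{2|W|}\le n$ and the following property. Let $\Gamma_1$ be a packing whose union includes no member of $\mathcal W_1$. Let $\Gamma_2$ be a packing of the same kind or any single cluster. Then $\|G(\Gamma_1,\Gamma_2)\|\le\zeta$.

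(c) There is a family $\mathcal W_2$ of nonempty sets, with $\sum_{W\in\mathcal W_2}\rho^{3|W|}\le\delta_*$, such that $\|\Pi_Sv\|\le\mu$ whenever $S$ includes no member of $\mathcal W_2$.

The proof, in Appendix B, uses the expectation threshold theorem of Park and Pham (2024). Part (a) is an operator version of the summability condition of Kotecký and Preiss (1986).

If $S$ includes no member of $\mathcal W_1$, its blocks are clusters. Moreover, every separated family $\Gamma$ of clusters in $S$ satisfies, for $x_I\in U_I$,

$$\Big|\,\big\|\textstyle\sum_\Gamma x_I\big\|^2-\sum_\Gamma\|x_I\|^2\Big|\le\zeta\sum_\Gamma\|x_I\|^2,\qquad \sum_\Gamma\Pi_I\preceq2\Pi_S. \tag{2}$$

Call $S$ *1-thin* if $|S\cap W|<|W|/4$ for all $W\in\mathcal W_1$. Call it *thin* if this also holds for all $W\in\mathcal W_2$. The union of two such sets includes no member of the corresponding family.

A *state* $\xi$ consists of a set $S$ and a vector $x_T\in U_T$ for each block $T$ of $S$. Let $\nu$ be the measure on states whose restriction to each $S$ is $e^{-L^3|S|}\prod_Tdx_T$, where $dx_T$ is Lebesgue measure on $U_T$. With $Z=(L^5\sigma)^{-1}\sum_i y_ia_i$, define

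$$\mathcal L(t)=\int_{S\text{ thin}}\exp\Big(-\tfrac12\big\|Z-tv-\textstyle\sum_Tx_T\big\|^2\Big)d\nu,\qquad \hat\theta=L^5\sigma R\,\frac{\int t\,\mathcal L(t)\,dt}{\int\mathcal L(t)\,dt}. \tag{3}$$

The integrals converge by (2) and Lemma 2(c). They are Gaussian integrals, so $\hat\theta$ is a data-weighted average of linear unbiased estimators, each of which ignores one thin set of rows. It resembles the Bayesian outlier analysis of Box and Tiao (1968). By (1), $\hat\theta-\theta$ depends on the errors only.

### 2.3 Theoretical Properties

We generate the errors as follows. Let $\gamma_i$ have the law of $\epsilon_i$ given $|\epsilon_i|\le\sigma$. Let $\gamma_i'$ have its law given $|\epsilon_i|>\sigma$, or be 0 if that event is null. Let the random set $E$ contain $i$ with probability $P(|\epsilon_i|>\sigma)$. All these choices are independent. Put $\epsilon_i=\gamma_i'$ for $i\in E$ and $\epsilon_i=\gamma_i$ otherwise. Define

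$$g=(L^5\sigma)^{-1}\sum_i\gamma_ia_i,\qquad \omega_i=(L^5\sigma)^{-1}(\gamma_i'-\gamma_i).$$

A cluster $I$ is *active* for $E$ if $|I\cap E|\ge|I|/2$. Call $E$ *tame* if the union of every packing of active clusters is thin, and *1-tame* if every such union is 1-thin. Both properties pass to subsets of $E$. Because singletons of $E$ are active, they imply that $E$ itself is thin or 1-thin, respectively.

*Lemma 3* (Tameness). The probability that $E$ is not 1-tame is at most $\alpha^{10}$. The probability that it is not tame is at most $\alpha^{10}+\rho\delta_*$.

Appendix C gives the proof. The *cells* of a state are the blocks $I$ of $E\cup S$. Their *discrepancies* are

$$d_I=\sum_{T\subset I}x_T-\sum_{i\in E\cap I}\omega_ia_i\in U_I,\qquad d=\sum_Id_I.$$

We regard a cell as carrying the part of the state that lies in it. A state is then a separated collection of cells that covers $E$, and $\nu$ factors over the cells.

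A cell is *regular* if $|I|\le L$, $|S\cap I|\le|E\cap I|$, and $\|d_I\|\le L^3$. Regular cells are active. A state is regular if all its cells are. For 1-tame $E$, let $\mathbb E_g$ denote expectation under the probability measure on regular states whose $\nu$-density is proportional to $\exp(-\|g-d\|^2/2)$.

An *additive statistic* has the form $f(\xi)=\sum_{\text{cells}}\langle b_I,d_I\rangle$, for given vectors $b_I\in U_I$, $I\in\mathcal C$. Define

$$[f]_E^2=\max\Big\{\sum_{I\in\Gamma}\|b_I\|^2:\ \Gamma\text{ is a separated family of active clusters}\Big\}.$$

For $f=\langle x,d\rangle$ we write $[x]_E$. By (2), $[x]_E^2\le2\|x\|^2$ when $E$ is 1-tame.

*Lemma 4* (Stability). Fix a 1-tame set $E$, any $\omega$, any $g\in\mathcal H$, and an additive statistic $f$.

(a) Both $\operatorname{var}_g(f)$ and $\log\mathbb E_g\exp(f-\mathbb E_gf)$ are at most $KL^7[f]_E^2$.

(b) There is an operator $M\succeq0$ with $\operatorname{tr}M\le KL^{15}[f]_E^2$ such that $(\mathbb E_{g+x}f-\mathbb E_gf)^2\le\langle x,Mx\rangle$ whenever $[x]_E\le L^{-4}$.

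Appendix D proves this by exchanging parts of two independent states, a device related to disagreement percolation (van den Berg 1993). The next lemma, proved in Appendix E, shows that the effects of different outliers cancel.

*Lemma 5* (Cancellation). Fix a unit vector $e\in\mathcal H$ and a family $\mathcal A$ of clusters $I$ with $\|\Pi_Ie\|\le\mu$. Let $f$ be the sum of $\langle e,d_I\rangle$ over the cells in $\mathcal A$. Under Assumptions A and B,

$$P\big(E\text{ is 1-tame and }|\mathbb E_gf|>L^{-7}\big)\le\alpha^7.$$

*Lemma 6* (Linearization). Under Assumptions A and B, outside an event of probability $\alpha^4$, tameness of $E$ implies

$$|\langle v,g\rangle|\le1\quad\text{and}\quad\Big|\frac{\hat\theta-\theta}{L^5\sigma R}-\langle v,g\rangle\Big|\le KL^{-7}.$$

Lemma 6 is proved in Appendix F. We can now state the main results, whose proofs are in Appendix G.

*Theorem 1* (Gauss–Markov theorem without moments). Let $X$ and $c$ be arbitrary with $s=s(\pi,1/2)<\infty$, and use tuning (T1). There is a nonrandom vector $w$ with $X'w=c$ and $|w|\le(1+1/L)s$ for which the following holds. Under Assumptions A and B with $\eta=(\pi/L)^C$, with probability at least $1-1/L$,

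$$\Big|\hat\theta-\theta-\sum_{i=1}^nw_i\,\epsilon_i\,1\{|\epsilon_i|\le\sigma\}\Big|\le\frac{\sigma s}{L}.$$

Thus $\hat\theta$ behaves as if an oracle had replaced every large error by 0. Hoeffding's inequality gives $\hat\theta-\theta=O_P(\sigma s)$ as $L\to\infty$, uniformly over designs and error laws. The second tuning reaches higher confidence levels at a logarithmic cost.

*Theorem 2* (High confidence). Let $X$ and $c$ be arbitrary, let $e^{-L}\le\delta\le1/4$, and suppose that $s(\pi,\delta)<\infty$. Use tuning (T2). Under Assumptions A and B with $\eta=(\pi/L)^C$,

$$P\big(|\hat\theta-\theta|>L^{41}\sigma\,s(\pi,\delta)\big)\le\delta.$$

*Theorem 3* (Converse). Let $X$ and $c$ be arbitrary, let $0<\eta<1$ and $0<\delta<1/4$, and put $\sigma_1=\sigma/\sqrt{2\log(4/\eta)}$. Suppose that a test of $\theta=0$ against $\theta=t>0$ has both error probabilities at most $\delta$, for all such $\beta$ and all errors satisfying Assumptions A and B. Then

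$$t\ge\sigma_1\,s(\eta/2,4\delta).$$

This remains true if only iid errors are allowed.

An estimator with error below $t/2$ supplies such a test. Theorems 2 and 3 therefore place the minimax error, for every design and contrast, between two values of the deletion benchmark, up to logarithmic factors.

### 2.4 Tuning Parameter Estimation

Apart from $\sigma$, the construction uses no information about the errors. For Theorem 2, it suffices to know $\sigma$ within a factor of $2^n$. Compute the intervals $\hat\theta\pm L^{41}\sigma s$ on a dyadic grid of $n+1$ values of $\sigma$, the largest of which satisfies Assumption B. Following Lepskii (1991), intersect them from the largest value downward for as long as the intersection is nonempty, and report a point of it.

The set $E$ shrinks as $\sigma$ grows, so tameness at the smallest valid grid value implies tameness at all larger ones. By Lemmas 3 and 6, all valid intervals cover $\theta$ except with probability $\alpha^{10}+\rho\delta_*+(n+1)\alpha^4\le\delta$. The error is then at most twice the bound of Theorem 2 at the smallest valid grid value.

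## 3. VARIABLE SELECTION

Let $s_j(\cdot,\cdot)$ denote the benchmark for the coefficient $\beta_j$.

*Corollary 1* (Selection and oracle property). Suppose that Assumptions A and B hold with $\eta=(\pi/L)^C$, that $pe^{-L}\le\delta\le1/4$, and that every $t_j=L^{41}\sigma s_j(\pi,\delta/p)$ is finite. Estimate each $\beta_j$ as in Theorem 2, and select variable $j$ when $|\hat\beta_j|>t_j$. If every nonzero coefficient satisfies $|\beta_j|>2t_j$, then the true model is selected with probability at least $1-\delta$. If a contrast is refitted on the selected columns with tuning (T1), then with probability at least $1-\delta-1/L$ it obeys the expansion of Theorem 1 for the true submodel.

This follows from a union bound in Theorem 2. When the selection is correct, the refit coincides with the estimator computed from the true submodel. By Theorem 3, reliable selection of variable $j$ requires a signal of at least $\sigma_1s_j(\eta/2,4\delta)$ when the other coefficients are unrestricted.

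The pseudo-observations of Wang et al. (2007) extend the theory to $p>n$. Let $s(D,A)$ be the least squares standard error for $\beta_1$ when the rows in $D$ are deleted and only the columns in $\{1\}\cup A$ are fitted. Let $A_\pi$ contain each of $2,\dots,p$ with probability $\pi$, independently of each other and of $D_\pi$.

*Corollary 2* (Random sparse coefficients). Let $L\ge L_0+\log\{(n+p)/\pi\}$ and $e^{-L}\le\delta\le1/4$. Suppose that Assumptions A and B hold with $\eta=(\pi/L)^C$. Let $\beta_2,\dots,\beta_p$ be symmetric, independent of each other and of the errors, and satisfy $P(\beta_j\ne0)\le\eta$. For every $X$ there is an estimator with $|\hat\beta_1-\beta_1|\le2L^{41}\sigma\bar s$ with probability at least $1-\delta$, where $\bar s$ is the $(1-\delta)$ quantile of $s(D_\pi,A_\pi)$.

To see this, append for each $j\ge2$ the observation $0=\lambda\beta_j+\epsilon_j^*$, where $\epsilon_j^*=-\lambda\beta_j$. The augmented errors satisfy Assumptions A and B, and the estimation error is a function of them alone. Deleting the $j$th pseudo-observation frees $\beta_j$. Hence, as $\lambda\to\infty$, the augmented standard error decreases to $s(D,A)$. There are finitely many pairs $(D,A)$, so Theorem 2 with a large fixed $\lambda$ gives the result.

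## 4. EXAMPLES

*Example 1* (Polynomial tails). Suppose that $P(|\epsilon_i|>t)\le t^{-a}$ for some $a>0$, and take $\pi=1/\log n$. Assumption B holds with $\sigma=(\log n)^{O(1/a)}$. For every design, the error is at most a power of $\log n$ times $s(\pi,1/2)$, with probability tending to 1.

*Example 2* (Full efficiency). Let the errors be $N(0,\sigma_1^2)$, with $\sigma_1$ as in Theorem 3, contaminated by arbitrary symmetric laws with probability $\eta/2$. Take $\pi=1/\log n$, and suppose that $s(\pi,1/2)/s(\emptyset)\to1$. The linear term in Theorem 1 has variance at most $\{1+o(1)\}\sigma_1^2s(\emptyset)^2$, and the remainder is $o\{\sigma_1s(\emptyset)\}$. The estimator therefore matches least squares on uncontaminated data, with the exact constant.

*Example 3* (Failure of LAD). Take $p$ groups and $k=\lceil\log_2p\rceil$. Group $j$ has $k$ observations of $\beta_j$ and one observation of $(k+1)\beta_j$. Let $\theta=\sum_j\beta_j$, and let the errors be standard Cauchy. LAD interpolates the last observation of each group, so its error is Cauchy with scale $p/(k+1)$. In contrast, $s(1/2,1/2)\le\sqrt p$, and (3) has error at most $\sqrt p$ times a power of $\log p$, with probability tending to 1.

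*Example 4* (The two rates must differ). Observe each of $p=n/2$ coefficients twice, and let $\theta$ be their sum. For $\pi=n^{-1/2}$ we have $s(\pi,1/2)\le\sqrt p$. Let each error be $\pm m$ with total probability $\eta=\pi^2$, and 0 otherwise. With probability at least $1/e$ there is exactly one outlier. Under a diffuse prior, it is equally likely to be either member of its pair. Every estimator therefore has worst-case probability at least $1/(2e)$ of erring by $m/2$ or more, however large $m$ is. Hence Theorem 1 is false for every $C<2$.

## 5. CONCLUDING REMARKS

For rare symmetric outliers, the accuracy attainable in any design is governed by least squares under random deletion. The result has three limitations. First, the sum in (3) has exponentially many terms, and the families $\mathcal W_1$ and $\mathcal W_2$ are not constructed efficiently. Second, our value of $C$ makes the result theoretical. The best exponent lies between 2 and $10^5$, and Corollary 2 is typically informative only when $p/n$ is at most a small power of $n$. Third, the proof needs the outlier probability to be below a negative power of $\log n$. We do not know whether a small constant probability can be allowed.

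## APPENDIX A: PROOF OF LEMMA 1

By induction, the $Q_k$ are increasing, positive definite quadratic forms. Over any affine subspace, $\min Q_k$ increases to $\min Q$. Indeed, if the minima are bounded, then the minimizers have a limit point $z$, and $Q_j(z)\le\lim_k\min Q_k$ for every $j$. Passing to the limit in the recursion gives

$$\|w\|^2=Q_0(w)+\kappa^{-1}\mathbb E\|\Pi_{D_\rho}w\|^2,\qquad w\in\mathcal H.$$

This proves both operator inequalities.

Let $D^1,\dots,D^m$ be independent copies of $D_\rho$, with $m=\mu^{-13}$. Their union $D'$ is stochastically dominated by $D_\pi$. Fix $k$, equip $N$ with the inner product of $Q_k$, and let $P_j$ project onto the orthogonal complement of the vectors vanishing on $D^j$. Then $Q_{k+1}(w)=Q_0(w)+\kappa^{-1}\mathbb EQ_k(P_1w)$.

By the matrix Hoeffding inequality (Tropp 2012, Theorem 1.3),

$$\mathbb EP_1\preceq m^{-1}\sum_jP_j+\tfrac14\kappa\mu^2\,\mathrm{Id}$$

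except with probability $n\exp(-m\kappa^2\mu^4/128)\le e^{-2L}$. When this holds, $Q_k\le Q_{k+1}$ implies

$$(1-\mu^2/4)\,Q_k(w)\le Q_0(w)\quad\text{for all }w\in N\text{ vanishing on }D'.$$

The last event decreases in $k$. It therefore holds for $Q$ with probability at least $1-e^{-2L}$.

If also $s(D')\le s$, then some $w\in\mathcal H$ vanishes on $D^1$ and satisfies $\chi(w)=1$ and $\|w\|^2\le(s^2+s_0^2)/(1-\mu^2/4)$. This happens with positive probability. Because $R=\min\{\|w\|:\chi(w)=1\}\ge s_0$, we obtain $v_0\ne0$ and both bounds on $R$.

Under (T1), Markov's inequality gives $\delta_*\le\kappa/\mu^2=\mu^2$. Under (T2), the vector $w$ exists with probability at least $1-\delta-\delta^2$. It satisfies $R=\langle v-\Pi_{D^1}v,w\rangle$, and so

$$1-\|\Pi_{D^1}v\|^2\ge\frac{R^2}{\|w\|^2}\ge\frac{1-\mu^2/4}{1+\mu^2/4}\ge1-\mu^2.$$

Hence $\delta_*\le\delta+\delta^2$. ∎

## APPENDIX B: PROOF OF LEMMA 2

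We use the theorem of Park and Pham (2024) in its nonuniform form (Park and Vondrák 2024). Let $\Omega$ be a finite set with weights $q_x$. Let $\Omega'$ contain each $x$ independently with probability at least $Kq_x\log(2+|\Omega|)$. If $\mathcal B$ is an increasing family with $P(\Omega'\in\mathcal B)<1/2$, then $\mathcal B$ has a *cover* $\mathcal W$ with cost

$$\sum_{W\in\mathcal W}\prod_{x\in W}q_x\le1/2.$$

Here a cover is a family such that every member of $\mathcal B$ includes one of its members.

We need the following consequence.

(PP) If $\ell\ge1$ and $P(W\cup\Omega'\in\mathcal B)<1/2$ whenever $|W|<\ell$, then $\mathcal B$ has a cover of cost at most $1/2$ whose members all have at least $\ell$ elements.

To prove (PP), start from $\{\emptyset\}$. Replace any member $W$ with $|W|<\ell$ by the sets $W\cup W'$, where $W'$ runs through a cover, of cost at most $1/2$, of $\{S\subset\Omega\setminus W:S\cup W\in\mathcal B\}$. The new sets are larger than $W$, and their total cost is at most half that of $W$. The process therefore ends with the required cover.

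*Step 1.* Write $\Sigma(r)=\sum_{I\in\mathcal C}r^{|I|}\Pi_I$, and suppose that $\|\Sigma(r)\|\le8\kappa$. We construct a family of pairs $(W_1,W_2)$ satisfying

$$|W_1|+|W_2|\ge3L,\qquad\sum r^{|W_1|+|W_2|}\le8^{-L}, \tag{B.1}$$

with the following property. If two packings have $\|G(\Gamma_1,\Gamma_2)\|>\zeta$, then their unions include $W_1$ and $W_2$, respectively, for one of these pairs.

Take $\Omega=\mathcal C\times\{1,2\}$, with weights $2r^{|I|}$ and inclusion probabilities $p_I=L^3r^{|I|}$. These are admissible, because $|\mathcal C|\le e^{L^2}$ and $\sum_Ip_I\Pi_I\preceq\kappa_1\mathrm{Id}$, where $\kappa_1=8L^3\kappa\le\mu^2$. For each cluster $I$,

$$\sum_{J\sim I}p_J\le\mu^{-2}\sum_Jp_J\operatorname{tr}(\Pi_I\Pi_J)\le L\kappa_1/\mu^2. \tag{B.2}$$

Let $P=\operatorname{diag}(p_I)$. The matrix $(\sqrt{p_Ip_J}\,\Pi_I\Pi_J)$ has norm at most $\kappa_1$. By Schur's test, the part with $I\sim J$ has norm at most the right side of (B.2). Hence $\|P^{1/2}G(\mathcal C,\mathcal C)P^{1/2}\|\le\mu$.

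Consider a sum of independent positive semidefinite matrices, of dimension at most $e^{2L^2}$, in which every term and the mean of the sum have norm at most $b$. By the matrix Chernoff inequality (Tropp 2012, Theorem 1.1), its norm exceeds $L^3b$ with probability at most $e^{2L^2-L^3}$. If up to $3L$ further terms of norm at most $b$ are added, the bound becomes $2L^3b$.

Let $(\Gamma_1,\Gamma_2)$ be $\Omega'$ together with fewer than $3L$ fixed elements. We apply the preceding bound three times.

1. For each cluster $I$, write $\|G(\{I\},\Gamma_2)\|^2=\|\sum_{J\in\Gamma_2}G_{IJ}G_{JI}\|$. Taking $b=\mu^2$ bounds this by $2L^3\mu^2$.
2. Write $\|P^{1/2}G(\mathcal C,\Gamma_2)\|^2$ in the same way as the norm of a sum over $J\in\Gamma_2$. The terms have norm at most $\kappa_1$, and the mean has norm $\|P^{1/2}G(\mathcal C,\mathcal C)P^{1/2}\|^2\le\mu^2$. The bound is again $2L^3\mu^2$.
3. Given $\Gamma_2$, write $\|G(\Gamma_1,\Gamma_2)\|^2$ as the norm of a sum over $I\in\Gamma_1$. Items 1 and 2 allow $b=2L^3\mu^2$, which gives the bound $4L^6\mu^2\le\zeta^2$.

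The total failure probability is below $1/2$. Apply (PP) with $\ell=3L$, keep the members of the cover that are pairs of packings, and replace each packing by its union. The factor 2 in the weights yields (B.1).

*Step 2.* Suppose that (a) fails. By continuity, $\|\Sigma(r)\|=8\kappa$ for some $r<\rho$. Call a cluster $I\subset D_r$ *isolated* if no cluster in $D_r\setminus I$ is adjacent to it. By (B.2), a given cluster $I$ is isolated with probability at least $r^{|I|}(1-8L\kappa/\mu^2)\ge r^{|I|}/2$.

The isolated clusters form a separated family $\Gamma$. Indeed, if $I\sim J$ and $J\not\subset I$, then $I\cup J$ is connected, so some block of $J\setminus I$ is adjacent to $I$.

Outside an event of probability $8^{-L}$, the set $D_r$ includes no disjoint pair $(W_1,W_2)$ from Step 1. Then $\|G(\Gamma_1,\Gamma\setminus\Gamma_1)\|\le\zeta$ for all $\Gamma_1\subset\Gamma$. Averaging over a uniformly random $\Gamma_1$ gives $\|G(\Gamma,\Gamma)\|\le4\zeta$, and hence $\sum_\Gamma\Pi_I\preceq2\Pi_{D_r}$. On the exceptional event, $\sum_\Gamma\Pi_I\preceq n\,\mathrm{Id}$. Taking expectations and using Lemma 1,

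$$\tfrac12\|\Sigma(r)\|\le2\kappa+n8^{-L}\le3\kappa.$$

This contradiction proves (a).

*Step 3.* Apply Step 1 with $r=\rho$. Let $\mathcal W_1$ consist of the larger set of each pair and all clusters with more than $L/2$ elements. The bound on the sum follows from (B.1) and the trace of (a). If $\Gamma_2$ is a single cluster, then $|W_2|\le L$, so $W_1$ is the larger set. This proves (b).

For (c), take $\mathcal W_2=\emptyset$ if $\delta_*=0$. Otherwise let $\mathcal B=\{S:\|\Pi_Sv\|>\mu\}$, and note that $P(W\cup D_\rho\in\mathcal B)\le\delta_*\rho^{-|W|}$. Let $\ell\ge1$ be the least integer with $\delta_*\rho^{-\ell}\ge1/2$. Then (PP), with weights $\rho^2$, gives a cover with $\sum\rho^{3|W|}\le\rho^\ell/2\le\delta_*$. ∎

## APPENDIX C: PROOF OF LEMMA 3

A cluster $I$ is active with probability at most $(2\sqrt\eta)^{|I|}\le\rho^{101|I|}$, and disjoint clusters are active independently. Testing Lemma 2(a) against $a_i$ gives $\sum_{I\ni i}\rho^{|I|}\le8\kappa$.

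Suppose that a packing of active clusters covers at least a quarter of a given set $W$. Keep only its members that meet $W$. Their total size is at least $|W|/4$. A union bound shows that the probability of this event is at most

$$\rho^{25|W|}\prod_{i\in W}\Big(1+\sum_{I\ni i}\rho^{|I|}\Big)\le\rho^{24|W|}.$$

By Lemma 2, the sum over $\mathcal W_1$ is at most $n\rho^{11L}\le\alpha^{10}$, and the sum over $\mathcal W_2$ is at most $\rho\delta_*$. ∎

## APPENDIX D: PROOF OF LEMMA 4

Draw two independent regular states $\xi$ and $\xi'$. The sets $E\cup S$ and $E\cup S'$ are 1-thin. Hence the blocks $J_1,\dots,J_k$ of their union are clusters and satisfy (2). Every cell of either state lies in one of these blocks. Let $\Delta_j$ and $f_j$ be the contributions of $J_j$ to $d-d'$ and to $f(\xi)-f(\xi')$. By regularity and the Cauchy–Schwarz inequality,

$$\|\Delta_j\|\le2L^4,\qquad\sum_jf_j^2\le4L^7[f]_E^2. \tag{D.1}$$

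For $z\in\{-1,1\}^k$, exchange the two states inside every $J_j$ with $z_j=-1$. This preserves regularity, the measure $\nu\otimes\nu$, the set $E\cup S\cup S'$, and the vector $d+d'$. Also,

$$\|g-d\|^2+\|g-d'\|^2=\tfrac12\|2g-d-d'\|^2+\tfrac12\|d-d'\|^2.$$

The law of the pair is therefore unchanged if we draw $z$ with probability proportional to $\exp(-\|\sum_jz_j\Delta_j\|^2/4)$ and make the exchange. Write $\mathbb E_z$ for expectation over $z$.

This law of $z$ is an Ising measure. By (2) and (D.1), its off-diagonal interaction matrix has norm at most $4L^8\zeta\le1/10$. Such a measure satisfies a dimension-free logarithmic Sobolev inequality (Bauerschmidt and Bodineau 2019), and hence the Poincaré inequality

$$\operatorname{var}_z(\phi)\le K\,\mathbb E_z\sum_j\{\phi(z)-\phi(z^j)\}^2, \tag{D.2}$$

where $z^j$ is $z$ with its $j$th sign reversed. Thus

$$2\operatorname{var}_g(f)=\mathbb E\,\mathbb E_z\Big(\sum_jz_jf_j\Big)^2\le KL^7[f]_E^2.$$

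The exchange also preserves $f(\xi)+f(\xi')$. The same variance bound therefore holds after tilting by $e^{tf}$, for every real $t$. Integrating twice in $t$ proves (a).

For (b), the inequality (D.2) and the Riesz representation theorem give functions $A_j(z)$, with $\mathbb E_z\sum_jA_j^2\le K\sum_jf_j^2$, such that for every $\phi$,

$$\mathbb E_z\Big[\phi(z)\sum_jz_jf_j\Big]=\mathbb E_z\sum_jA_j(z)\{\phi(z)-\phi(z^j)\}.$$

Let $\phi(z)$ be the value of $e^{\langle x,d\rangle}$ after the exchange, and put $h_j=\langle x,\Delta_j\rangle$. By (D.1) applied to $\langle x,d\rangle$, we have $|h_j|\le1$. Moreover,

$$\phi(z)-\phi(z^j)=\phi(z)(1-e^{-z_jh_j}),\qquad|1-e^{-z_jh_j}-z_jh_j|\le h_j^2,$$

and $\sum_jh_j^2\le1$. It follows that

$$\Big|\sum_jA_j(1-e^{-z_jh_j})\Big|^2\le2\Big(\sum_jA_jz_jh_j\Big)^2+2\sum_jA_j^2h_j^2=:\langle x,M_0x\rangle.$$

The operator $M_0$ does not depend on $x$. By (2) and (D.1), $\operatorname{tr}M_0\le KL^8\sum_jA_j^2$. Finally,

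$$(\mathbb E_{g+x}f-\mathbb E_gf)^2=\frac{\big(\mathbb E[\{f(\xi)-f(\xi')\}e^{\langle x,d\rangle}]\big)^2}{(\mathbb E_ge^{\langle x,d\rangle})^2}\le\frac{\mathbb E_ge^{2\langle x,d\rangle}}{(\mathbb E_ge^{\langle x,d\rangle})^2}\,\langle x,(\mathbb E\,\mathbb E_zM_0)x\rangle.$$

By (a) and Jensen's inequality, the last ratio is at most 2. Take $M=2\,\mathbb E\,\mathbb E_zM_0$. ∎

## APPENDIX E: PROOF OF LEMMA 5

*Step 1.* Here $b_I=\Pi_Ie$ for $I\in\mathcal A$, and $b_I=0$ otherwise. Let $\mathcal E$ be the event that $E$ is 1-tame and $[f]_E\le\zeta$. This property passes to subsets of $E$.

Consider the sum of $\prod_j\|b_{I_j}\|^2$ over ordered $L$-tuples of disjoint active clusters. If $[f]_E>\zeta$, this sum is at least $(\zeta^2-L\mu^2)^L$. By Lemma 2(a), its expectation is at most $(\sum_I\rho^{101|I|}\|\Pi_Ie\|^2)^L\le\rho^{100L}$. Markov's inequality and Lemma 3 give $P(\mathcal E^c)\le2\alpha^{10}$.

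On $\mathcal E$, let $F=\mathbb E_gf$ and let $M$ be as in Lemma 4(b), so that $\operatorname{tr}M\le L^{-44}$. Off $\mathcal E$, set both to 0. A subscript $-J$ means that $E$ is replaced by $E\setminus J$ while $g$ is unchanged.

*Step 2.* We claim that on $\mathcal E$, for every $i\in E$,

$$|F-F_{-i}|\le2L^4\max_J\Big\{\min(\mu,\|\Pi_Je\|)+(\operatorname{tr}\Pi_JM_{-J})^{1/2}\Big\}, \tag{E.1}$$

where $J$ runs over the clusters with $i\in J$ and $|J\cap E|\ge|J|/4$.

Draw independent regular states, $\xi$ for $E$ and $\xi'$ for $E\setminus\{i\}$. Start from $J=\{i\}$ and enlarge $J$ one cluster at a time, using a fixed ordering of $\mathcal C$. At each step, add the first cell of $\xi$ or $\xi'$ that is adjacent to $J$ and not included in it. If there is none, add the first cluster that is adjacent to $J$ and active for $E\setminus J$. Stop when neither exists.

The set $J$ stays connected. The added cells of $\xi$ contribute at most $|J\cap E|$ points outside $E$, and so do the added cells of $\xi'$. The same is true of the remaining added clusters, because each brings at least as many new points of $E$ as other points. Hence $|J\cap E|\ge|J|/4$ at every step.

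Active clusters are 1-thin, so they have at most $L/2$ elements. If $|J|$ ever exceeded $L/2$, then at the first such step $J$ would belong to $\mathcal W_1$. This contradicts the 1-thinness of $E$. The final set is therefore a cluster of the kind allowed in (E.1).

At termination, every cell is either inside $J$ or nonadjacent to it, and no cluster active for $E\setminus J$ is adjacent to $J$. The outer cells of either state form a regular state for $E\setminus J$. Conversely, they can be replaced by any regular state for $E\setminus J$ without changing the exploration.

Condition on $J$ and on the inner cells. The outer part of $\xi$ then has the law associated with $E\setminus J$ and $g-x$, where $x\in U_J$ is the total discrepancy of the inner cells of $\xi$. We have $\|x\|\le L^4$, so Lemma 2(b) gives $[x]_{E\setminus J}\le\zeta L^4\le L^{-4}$. By Lemma 4(b), the conditional mean of the outer part of $f$ is within $L^4(\operatorname{tr}\Pi_JM_{-J})^{1/2}$ of $F_{-J}$. The inner part is at most $L^4\min(\mu,\|\Pi_Je\|)$ in magnitude. The same bounds hold for $\xi'$, which proves (E.1).

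The right side of (E.1) is at most $L^{-17}$. Hence on $\mathcal E$ we have $|F-F_{-J}|\le L^{-16}$ for every cluster $J$.

Let $F^{(i)}$ be obtained from $F_{-i}$ by also removing the $i$th summand of $g$. It does not depend on the $i$th observation. On $\mathcal E$, Lemma 4(b) gives

$$(F_{-i}-F^{(i)})^2\le L^{-10}\langle a_i,M_{-i}a_i\rangle. \tag{E.2}$$

*Step 3.* Put $\tau=4L^8\log(1/\rho)\le8L^9$, and let

$$Y=\exp\{\tau\min(F_+,L^{-7})\}\in[1,\alpha^{-4}].$$

Define $Y_{-J}$ and $Y^{(i)}$ in the same way. On $\mathcal E$ they are within a factor 2 of $Y$. By (E.1) and (E.2), on $\mathcal E$ the sum $\sum_i(Y-Y^{(i)})^2$ is at most

$$K\tau^2L^9\sum_{J\in\mathcal C}1\{|J\cap E|\ge|J|/4\}\,Y_{-J}^2\big(\|\Pi_Je\|^2+\operatorname{tr}\Pi_JM_{-J}\big)+K\tau^2L^{-10}\sum_iY_{-i}^2\langle a_i,M_{-i}a_i\rangle.$$

The indicator is independent of $(Y_{-J},M_{-J})$, and its mean is at most $(2\eta^{1/4})^{|J|}$. The law of $(Y_{-J},M_{-J})$ is that of $(Y,M)$ given $E\cap J=\emptyset$, an event of probability at least $2^{-|J|}$. Because $4\eta^{1/4}\le\rho$, Lemmas 1 and 2(a) bound the expectation of the display by

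$$K\tau^2(L^9\kappa+L^{-54})\,\mathbb EY^2\le L^{-30}\,\mathbb EY^2.$$

The event $\mathcal E^c$ contributes at most $2n\alpha^{10}\alpha^{-8}\le2\alpha$. The Efron–Stein inequality (Boucheron, Lugosi, and Massart 2013, Theorem 3.1) now gives

$$\operatorname{var}(Y)\le L^{-30}\,\mathbb EY^2+2\alpha.$$

Reversing the signs of $g$ and $\omega$ reverses the sign of $F$. By Assumption A, $F$ is therefore symmetric, and $P(Y=1)\ge1/2$. This implies $\mathbb E(Y-1)^2\le2\operatorname{var}(Y)$, and hence $\mathbb E(Y-1)^2\le1$. Consequently $P(|F|>L^{-7})\le2(\alpha^{-4}-1)^{-2}$. Adding $P(\mathcal E^c)$ proves the lemma. ∎

## APPENDIX F: PROOF OF LEMMA 6

*Step 1.* Lemma 2(a) gives $|\mathcal C|\le n\rho^{-L}\le\alpha^{-2}$. For each cluster $J$, apply Lemma 5 to an orthonormal basis of $U_J$, with $\mathcal A=\{I:I\not\sim J\}$. Apply it also to $e=v$, with $\mathcal A=\{I:\|\Pi_Iv\|\le\mu\}$. When $E$ is tame, this last family contains every active cluster. For each of these vectors, Hoeffding's inequality gives $P(|\langle e,g\rangle|>1/L)\le2e^{-L^8/2}\le\alpha^7$.

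Thus, outside an event of probability $\alpha^4$, tameness implies that for all clusters $J$,

$$\|\Pi_Jg\|\le1,\quad\Big\|\mathbb E_g\sum_{I\not\sim J}\Pi_Jd_I\Big\|\le1,\quad|\langle v,g\rangle|\le1,\quad|\mathbb E_g\langle v,d\rangle|\le L^{-7}. \tag{F.1}$$

Assume tameness and (F.1) from now on. By (2) and Lemma 2(c), $[v]_E^2\le2\mu^2$. By (1), we may take $\theta=0$, so that the integrand in (3) is $\exp(-\|g-tv-d\|^2/2)$. Every regular state has a thin set $S$. Write $\mathcal L=\mathcal L_0+\mathcal L_1$, where $\mathcal L_0$ is the integral over the regular states.

*Step 2.* We show by a Peierls argument that

$$\mathcal L_1(t)\le e^{-L}e^{-t^2/4}\mathcal L_0(0)\quad\text{for all }t. \tag{F.2}$$

If $S$ is thin, then $E\cup S$ includes no member of $\mathcal W_1\cup\mathcal W_2$. Fix the irregular cells $J_1,\dots,J_k$ of such a state, together with their sets $S_j=S\cap J_j$ and their vectors $x_T$. Denote their discrepancies by $d_1,\dots,d_k$, and put

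$$\Delta=tv+\sum_jd_j,\qquad V=t^2+\sum_j\|d_j\|^2,\qquad V_1=|t|+\sum_j\|d_j\|.$$

By (2) and Lemma 2(c), $\|\Delta\|^2\ge0.9V$. Let $d^-$ be the total discrepancy of the remaining cells, over which we now integrate.

Reset the state inside each $J_j$ by taking $S\cap J_j=E\cap J_j$ and requiring each resulting cell to have a discrepancy of norm at most $e^{-4L}$. The available choices have $\nu$-measure at least $\prod_j\exp(-L^3|E\cap J_j|-5L^2)$. Joining any of them to the remaining cells produces a regular state $\xi$. This map is injective and preserves measure.

The discrepancy $d$ of $\xi$ satisfies $\|d-d^-\|\le e^{-3L}$. Also $\|g-d^-\|\le\sqrt n+nL^3\le e^{2L}$. Hence

$$e^{-\|g-d^--\Delta\|^2/2}\le e^{-\|g-d\|^2/2}\exp\big(1+\langle g,\Delta\rangle-\langle d^-,\Delta\rangle-0.45V\big).$$

Let $f$ be the additive statistic with $b_I=t\Pi_Iv+\sum_jG_{IJ_j}d_j$. Lemma 2(b) gives $[f]_E^2\le2\zeta^2V$. The cells that were not reset are nonadjacent to every $J_j$, so

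$$|f(\xi)-\langle d^-,\Delta\rangle|\le[f]_E\le1+[f]_E^2.$$

By (F.1), both $|\langle g,\Delta\rangle|$ and $|\mathbb E_gf|$ are at most $V_1$. Average over the reset choices, enlarge the domain of integration to all regular states, and apply Lemma 4(a) to $-f$. The integral over the remaining cells is then at most

$$\mathcal L_0(0)\,e^{2+2V_1-0.4V}\prod_je^{L^3|E\cap J_j|+5L^2}\le\mathcal L_0(0)\,e^{9-t^2/4}\prod_je^{L^3|E\cap J_j|+5L^2+7-\|d_j\|^2/4}.$$

Here we used $2a-0.4a^2\le7-a^2/4$.

It remains to integrate over the irregular cells. Each has $|S_j|>|E\cap J_j|$ or $\|d_j\|>L^3$. In either case,

$$L^3(|E\cap J_j|-|S_j|)-\|d_j\|^2/8\le-L^3.$$

By (2), the integral of $e^{-\|d_j\|^2/8}$ over the vectors $x_T$ in $J_j$ is at most $8^L$. There are at most $e^{2L^2}$ choices of $(J_j,S_j)$. Each irregular cell therefore contributes a total factor of at most $e^{8L^2-L^3}$. Summing over $k\ge1$ proves (F.2).

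*Step 3.* Put $m(t)=\mathbb E_{g-tv}\langle v,d\rangle$. Then

$$\frac{d}{dt}\log\mathcal L_0(t)=\langle v,g\rangle-t-m(t).$$

By Lemma 4(a), $|m'(t)|=\operatorname{var}_{g-tv}\langle v,d\rangle\le L^{-7}$. Together with (F.1), this gives $|m(t)|\le L^{-7}(1+|t|)$, and hence

$$e^{-2|t|-t^2}\le\mathcal L_0(t)/\mathcal L_0(0)\le e^{2|t|-t^2/4}.$$

The derivative of $\mathcal L_0$ integrates to 0, so

$$\Big|\int(t-\langle v,g\rangle)\,\mathcal L_0(t)\,dt\Big|=\Big|\int m(t)\,\mathcal L_0(t)\,dt\Big|\le KL^{-7}\mathcal L_0(0).$$

Also $\int\mathcal L_0\ge\mathcal L_0(0)/K$. Combining these bounds with (F.2) and (3) proves the lemma. ∎

## APPENDIX G: PROOFS OF THE THEOREMS

*Theorem 1.* Take $w=Rv$, regarded as a vector in $\mathbb R^n$. Then $\chi(w)=1$ and $|w|\le\|w\|=R\le(1+\mu)s$. Moreover, $L^5\sigma R\langle v,g\rangle=\sum_iw_i\gamma_i$. Lemmas 3 and 6 give

$$\Big|\hat\theta-\theta-\sum_iw_i\gamma_i\Big|\le KL^{-2}\sigma R$$

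except with probability $\alpha^{10}+\rho\delta_*+\alpha^4$. The sum here differs from the sum in the theorem by $\sum_{i\in E}w_i\gamma_i$, which has mean 0 and variance at most $\eta\sigma^2R^2$. By Chebyshev's inequality, this difference exceeds $L^{-2}\sigma R$ with probability at most $\eta L^4$. The total failure probability is below $1/L$. ∎

*Theorem 2.* By Lemmas 1, 3, and 6, we have $|\hat\theta-\theta|\le2L^5\sigma R\le6L^{40}\sigma s$, except with probability $\alpha^{10}+2\rho\delta+\alpha^4\le\delta$. ∎

*Theorem 3.* Let the errors be iid with law $(1-\eta/2)N(0,\sigma_1^2)+(\eta/2)N(0,k)$. They satisfy Assumptions A and B for every $k>0$. Reveal the set $D$ of observations drawn from the second component. Put $\beta=\theta c/|c|^2+b$, where $b\sim N(0,kP_c)$ and $P_c$ projects onto $c^\perp$.

Given $D$, the two hypotheses are normal laws with a common covariance matrix. Their Mahalanobis distance is $t/\sqrt{V_k}$, where

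$$V_k=\inf_{w'Xc=|c|^2}\Big\{k|P_cX'w|^2+k\sum_{i\in D}w_i^2+\sigma_1^2\sum_{i\notin D}w_i^2\Big\}.$$

The average of the two error probabilities is therefore at least $\mathbb E\,\Phi(-t/(2\sqrt{V_k}))$, where $\Phi$ is the standard normal distribution function. By the monotone limit argument of Appendix A, $V_k$ increases to $\sigma_1^2s(D)^2$ as $k\to\infty$. Hence

$$\delta\ge\Phi(-1/2)\,P\big(\sigma_1s(D_{\eta/2})>t\big).$$

Because $\Phi(-1/2)>1/4$, this gives $t\ge\sigma_1s(\eta/2,4\delta)$. ∎
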